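# A Short Proof of the Risk Formula for Learning Shared Representations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tong, Xu, and Huang gave a formula for the expected population risk of learning one feature representation for $k$ tasks, with a separate classifier for each task. It consists of a bias, a variance, and a remainder that stays bounded as $k$ grows. We prove it from one second-moment identity, the optimality of the learned representation, and the Cauchy–Schwarz inequality. No matrix perturbation theorem is used, and the remainder is bounded explicitly for every $k$. The proof needs an eigengap, which the original argument uses tacitly, and at least two samples per task. Examples show that the formula is false if either condition is deleted.**

## I. Introduction

In federated learning, a single device often has too few samples to fit a good model. One remedy is to train a common feature representation on the data of all devices, and to let each device fit only a linear classifier on top of it [2]. The restriction to common features introduces a bias, but it lowers the variance.

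Tong, Xu, and Huang [1] quantified this trade-off for discrete data and a large number $k$ of tasks. Their main theorem [1, Theorem 3.3] concerns the expected population risk (EPR), summed over the devices. It says that, up to a bounded remainder, this risk is the same as if the best shared representation had been known in advance. Their argument estimates the error of the learned features by the Davis–Kahan theorem, and then substitutes the ideal features for the learned ones.

In this paper, we compute the cost of that substitution exactly. Apart from a cross term, it consists of two nonnegative quantities: what the learned representation gains on the training data, and what it loses on the population. A single inequality controls both.

Our contributions are the following:

1) We give a short, self-contained proof of [1, Theorem 3.3], with an explicit remainder bound for every $k$. The whole proof is Appendix A.
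2) We show that, as $k\to\infty$, the constant in the remainder is independent of the data alphabet and its distribution.
3) We show that the statement in [1] needs two conditions that it does not list, an eigengap and two samples per task. Without an eigengap, the remainder has the sharp order $\sqrt k$.

The other algorithms analyzed in [1], and the extension to continuous data, are not treated here.

### A. Related Works

The model, the formula, and the reduction of the algorithm to an eigenproblem are from [1], which contains the only earlier argument for the formula that we know of. The matrix description of distributions comes from [3]. A related bias–variance analysis for fixed features appears in [4].

Our method is closest to the excess risk bound for principal component analysis of Reiß and Wahl [5, Proposition 2.2]. They combine the basic inequality of empirical risk minimization with a curvature inequality for projectors, which is also found in Vu and Lei [6]. We borrow this combination and prove both inequalities where they are used. Their bound does not apply directly, because our empirical matrix is biased and the classifiers reuse the samples that selected the features. We handle this by computing the bias, and by keeping the training gain that the basic inequality usually discards.

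Two of the phenomena below are known in other models. Cai, Chakraborty, and Kpotufe [7] obtain fast rates for subspace estimation when the noise covariance does not mix the shared subspace with its complement. Duchi, Feldman, Hu, and Talwar [8] show that two samples per user can suffice for subspace recovery when one does not.

## II. Problem Formulation

### A. Notations

The data and the label take values in finite sets $\mathcal X$ and $\mathcal Y$, with $|\mathcal Y|\ge2$. Device $i=1,\dots,k$ draws $n$ i.i.d. samples from $P^{(i)}_{XY}$, independently of the other devices, and has empirical distribution $\hat P^{(i)}_{XY}$. As in [1], all tasks have the same data marginal $P_X>0$ and the uniform label marginal $P_Y$. Big O notation refers to $k\to\infty$, with the alphabets, $P_X$, and the feature dimension $d$ fixed.

We write $\langle M,M'\rangle\triangleq\operatorname{tr}(M^{\mathrm T}M')$, and $\|\cdot\|$ for the Frobenius norm. Let $u$ and $v$ be the unit vectors with entries $u_x\triangleq\sqrt{P_X(x)}$ and $v_y\triangleq\sqrt{P_Y(y)}$. A distribution $P$ on $\mathcal X\times\mathcal Y$ has the *canonical dependence matrix* (CDM)

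$$[B(P)](y,x)\triangleq\frac{P(x,y)}{u_xv_y}-u_xv_y. \tag{1}$$

Put $B_i\triangleq B(P^{(i)}_{XY})$, $\hat B_i\triangleq B(\hat P^{(i)}_{XY})$, and

$$A\triangleq\frac1k\sum_{i=1}^kB_i^{\mathrm T}B_i,\qquad \hat A\triangleq\frac1k\sum_{i=1}^k\hat B_i^{\mathrm T}\hat B_i. \tag{2}$$

Since every task has label marginal $P_Y$, we have $B_iu=0$, and so $Au=0$.

We take $1\le d<|\mathcal X|$, as is necessary for $d$ orthonormal zero-mean features to exist. The further assumption $d\ge|\mathcal Y|$ of [1] is not needed. With $\lambda_1\ge\lambda_2\ge\cdots$ the eigenvalues of $A$, the *eigengap* is $\gamma\triangleq\lambda_d-\lambda_{d+1}$.

A *projector* always means an orthogonal projector of rank $d$. We use Ky Fan's principle [9]: for symmetric $M$, a projector $Q$ maximizes $\langle M,Q\rangle$ exactly when its range is spanned by eigenvectors for the $d$ largest eigenvalues of $M$, counted with multiplicity.

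### B. Shared Representation Algorithm

The algorithm chooses a feature matrix $\Phi\in\mathbb R^{|\mathcal X|\times d}$ with $\Phi^{\mathrm T}\Phi=I_d$, and classifier matrices $\Psi_i\in\mathbb R^{|\mathcal Y|\times d}$, to minimize $\sum_i\|\hat B_i-\Psi_i\Phi^{\mathrm T}\|^2$. For a given $\Phi$, least squares gives $\Psi_i=\hat B_i\Phi$, and the objective becomes $k\operatorname{tr}\hat A-k\langle\hat A,\Phi\Phi^{\mathrm T}\rangle$. Thus, as in [1, Appendix C], the algorithm selects a projector $\hat\Pi$ maximizing $\langle\hat A,\cdot\rangle$, and its EPR is

$$R_{\mathtt{SR}}=\sum_{i=1}^k\mathbb E\|B_i-\hat B_i\hat\Pi\|^2. \tag{3}$$

The ideal representation [1, (19)] corresponds to a projector $\Pi=\Phi(f_{\mathtt{SR}})\Phi^{\mathrm T}(f_{\mathtt{SR}})$ maximizing $\langle A,\cdot\rangle$. We take $\Pi u=0$. This is always possible because $Au=0$ and $d<|\mathcal X|$, and it is automatic if $\gamma>0$. The ideal classifier matrices are $\Psi(g_{\mathtt{SR}i})\triangleq B_i\Phi(f_{\mathtt{SR}})$, so that

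$$V_{\mathtt{SR}}\triangleq\frac1k\sum_{i=1}^k\|B_i-B_i\Pi\|^2=\operatorname{tr}A-\langle A,\Pi\rangle,\qquad \sum_{i=1}^k\|\Psi(g_{\mathtt{SR}i})\|^2=k\langle A,\Pi\rangle. \tag{4}$$

*Assumption 2.1 (Nondegeneracy):* The sample size satisfies $n\ge2$, and $\gamma$ stays bounded away from zero as $k\to\infty$.

The gap condition is implicit in [1]. The ideal subspace is unique only when $\gamma>0$, and the proof in [1, (38)–(41)] divides by an eigenvalue separation and treats it as a constant. The condition $n\ge2$ corrects [1, Table I], which places no restriction on $n$.

## III. EPR Analyses

### A. The risk formula

Let $K\triangleq|\mathcal Y|/\min_xP_X(x)$. All proofs are given in the Appendix.

*Theorem 3.1 (Risk Formula):* Define the remainder $\Delta$ by

$$R_{\mathtt{SR}}=\underbrace{kV_{\mathtt{SR}}}_{\text{Bias}}+\underbrace{\frac{kd|\mathcal Y|-\sum_{i=1}^k\|\Psi(g_{\mathtt{SR}i})\|^2}{n}}_{\text{Variance}}+\Delta. \tag{5}$$

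If $n\ge2$ and $\gamma>0$, then for every $k$,

$$|\Delta|\le\frac{|\mathcal X||\mathcal Y|}{n}\cdot\frac{80K}{\gamma}. \tag{6}$$

In particular, under Assumption 2.1, $\Delta=\frac{|\mathcal X||\mathcal Y|}{n}\cdot O(1)$, uniformly in $n$.

The last assertion is [1, Theorem 3.3]. Its proof rests on the identity

$$\mathbb E\hat A=\Big(1-\frac1n\Big)A+\frac{|\mathcal Y|I-uu^{\mathrm T}}{n}. \tag{7}$$

This identity gives the bias and variance terms in (5). It also shows that sampling shrinks and shifts the spectrum of $A$ without moving its leading eigenspace, provided that $n\ge2$.

### B. Comparison with the original argument

The argument in [1, Appendix C] bounds $\hat A-A$, applies the Davis–Kahan theorem, substitutes the ideal features in the risk, and evaluates the result by conditional moments. Two of these steps need repair.

First, the estimate $\mathbb E\|\hat A-A\|^2=O(1/k)$, stated without proof in [1, (40)], fails for fixed $n$. Indeed, by (7),

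$$\mathbb E\|\hat A-A\|^2\ge\big(u^{\mathrm T}(\mathbb E\hat A-A)u\big)^2=(|\mathcal Y|-1)^2/n^2 .$$

Second, the substitution in [1, (42)] creates a term that is linear in the feature error. A mean squared feature error of $O(1/k)$ therefore gives, by itself, only $\Delta=O(\sqrt k)$.

In our proof, (7) replaces the conditional moment computation and supplies the correct center for $\hat A$. One inequality, (14) below, then bounds both the feature error and the cost of the substitution. No principal angles or eigenvalues of $\hat A$ appear, and no bases have to be aligned.

### C. The constant and the hypotheses

The remaining results are complements, and Theorem 3.1 does not depend on them. The first shows that, in the limit, the factor $O(1)$ hides no dependence on $\mathcal X$ or $P_X$.

*Proposition 3.2 (Limiting Constant):* Under Assumption 2.1,

$$|\Delta|\le\frac{|\mathcal X||\mathcal Y|}{n}\cdot\frac{288|\mathcal Y|^2}{\gamma^2}+O(k^{-1/2}).$$

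When $d\ge|\mathcal Y|$, as in [1], the constant is thus at most $288d^2/\gamma^2$. Next, the formula for the risk per device, $R_{\mathtt{SR}}/k$, remains asymptotically correct without a gap.

*Corollary 3.3 (Arbitrary Eigengap):* If $n\ge2$, then $|\Delta|\le10\sqrt{2dK|\mathcal X||\mathcal Y|k/n}$.

Finally, neither part of Assumption 2.1 can be deleted.

*Proposition 3.4 (Necessity of the Conditions):* Let $|\mathcal X|=4$ and $|\mathcal Y|=d=2$. The model of [1] contains the following examples.

(a) For each fixed $n\ge2$, there are tasks with $\gamma=0$ and a constant $c>0$ such that $\Delta\ge c\sqrt k$ for all large $k$.

(b) For $n=1$ and each even $k$, there are tasks with $\gamma=1/8$ and $\Delta\ge k/8-32\sqrt k$.

Table I collects these results.

**TABLE I. The remainder in (5)**

| Sample size | Eigengap | Remainder $\Delta$ |
|---|---|---|
| $n\ge2$ | Bounded away from $0$ | $\frac{\lvert\mathcal X\rvert\lvert\mathcal Y\rvert}{n}\cdot O(1)$ |
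| $n\ge2$ | Arbitrary | $O(\sqrt k)$, and this order is attained |
| $n=1$ | Bounded away from $0$ | Can be of order $k$ |

## IV. Conclusion

The risk formula of Tong, Xu, and Huang follows from the mean of $\hat A$ and a direct comparison of the learned and ideal projectors. This comparison bounds the remainder for every number of tasks. It also shows where the two hypotheses enter: a second sample lets $\mathbb E\hat A$ depend on the tasks, and an eigengap reduces the remainder from order $\sqrt k$ to a constant.

## Appendix

### A. Proof of Theorem 3.1 and Corollary 3.3

*Step 1: Moments.* Let $e_x$ and $e_y$ denote standard basis vectors. A single sample $(x,y)$ has CDM $Z=e_ye_x^{\mathrm T}/(u_xv_y)-vu^{\mathrm T}$. Since $v_y^2=1/|\mathcal Y|$,

$$Z^{\mathrm T}Z=\frac{|\mathcal Y|}{P_X(x)}e_xe_x^{\mathrm T}-\frac{e_xu^{\mathrm T}+ue_x^{\mathrm T}}{u_x}+uu^{\mathrm T}. \tag{8}$$

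This matrix has mean $|\mathcal Y|I-uu^{\mathrm T}$ and trace $|\mathcal Y|/P_X(x)-1\le K$. Now $\hat B_i$ is the average of $n$ independent copies of $Z$, each with mean $B_i$. Hence $\|\hat B_i\|,\|B_i\|\le\sqrt K$, and

$$\mathbb E[\hat B_i^{\mathrm T}\hat B_i]=\Big(1-\frac1n\Big)B_i^{\mathrm T}B_i+\frac{|\mathcal Y|I-uu^{\mathrm T}}n. \tag{9}$$

Averaging (9) over $i$ gives (7). Taking its trace shows that $E_i\triangleq\hat B_i-B_i$ satisfies $\mathbb E\|E_i\|^2\le|\mathcal X||\mathcal Y|/n$. Also,

$$\|\hat B_i^{\mathrm T}\hat B_i-B_i^{\mathrm T}B_i\|=\|E_i^{\mathrm T}\hat B_i+B_i^{\mathrm T}E_i\|\le2\sqrt K\,\|E_i\|. \tag{10}$$

Let $W\triangleq\hat A-\mathbb E\hat A$ and $N\triangleq\frac1k\sum_iB_i^{\mathrm T}E_i$. Both are averages of $k$ independent centered matrices. Variances add, and a variance is at most the mean squared distance from any fixed matrix. Therefore

$$\mathbb E\|W\|^2\le4\sigma^2,\qquad\mathbb E\|N\|^2\le\sigma^2,\qquad\text{where }\sigma^2\triangleq\frac{K|\mathcal X||\mathcal Y|}{nk}. \tag{11}$$

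*Step 2: The exact remainder.* For any projector $Q$, expanding the squares gives

$$L(Q)\triangleq\frac1k\sum_{i=1}^k\|B_i-\hat B_iQ\|^2=\operatorname{tr}A+\langle\hat A-2A-2N,\,Q\rangle.$$

By (7), $\mathbb EN=0$, and $\Pi u=0$,

$$\mathbb EL(\Pi)=\operatorname{tr}A-\langle A,\Pi\rangle+\frac{d|\mathcal Y|-\langle A,\Pi\rangle}{n}.$$

So by (4), $k\,\mathbb EL(\Pi)$ is the sum of the bias and variance in (5), while $R_{\mathtt{SR}}=k\,\mathbb EL(\hat\Pi)$. Put

$$D\triangleq\hat\Pi-\Pi,\qquad\hat a\triangleq\langle\hat A,D\rangle\ge0,\qquad a\triangleq-\langle A,D\rangle\ge0. \tag{12}$$

The two signs express the optimality of $\hat\Pi$ and of $\Pi$. Subtracting, we obtain

$$\Delta=k\,\mathbb E\big[\hat a+2a-2\langle N,D\rangle\big]. \tag{13}$$

*Step 3: The bound.* By (7), $\operatorname{tr}D=0$, $\Pi u=0$, and $n\ge2$,

$$\hat a+\frac a2\ \le\ \hat a+\Big(1-\frac1n\Big)a+\frac{\|\hat\Pi u\|^2}{n}\ =\ \langle W,D\rangle\ \le\ \|W\|\,\|D\|. \tag{14}$$

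Thus $0\le\hat a+2a\le4\|W\|\|D\|$. By (13), the Cauchy–Schwarz inequality, and (11),

$$|\Delta|\le k\,\mathbb E\big[(4\|W\|+2\|N\|)\,\|D\|\big]\le10k\sigma\sqrt{\mathbb E\|D\|^2}. \tag{15}$$

Since $\|D\|^2=2d-2\langle\Pi,\hat\Pi\rangle\le2d$, this proves Corollary 3.3.

Now let $\gamma>0$. The $d$ largest eigenvalues of $A$ remain the largest when they are lowered by $\gamma$. Hence $\Pi$ also maximizes $\langle A-\gamma\Pi,\cdot\rangle$, which gives

$$a\ge-\gamma\langle\Pi,D\rangle=\frac\gamma2\|D\|^2.$$

Together with (14), this yields $\|D\|\le4\|W\|/\gamma$, so $\sqrt{\mathbb E\|D\|^2}\le8\sigma/\gamma$. Then (15) becomes $|\Delta|\le80k\sigma^2/\gamma$, which is (6). ∎

### B. Proof of Proposition 3.2

By (1), column $x$ of $B_i$ has squared norm

$$P_X(x)\Big(|\mathcal Y|\sum_yP^{(i)}_{Y|X}(y|x)^2-1\Big)\le|\mathcal Y|P_X(x).$$

Hence $A_{xx}\le|\mathcal Y|P_X(x)$, $\|B_i\|^2\le|\mathcal Y|$, and $\gamma\le\operatorname{tr}A\le|\mathcal Y|$. Let $K'\triangleq|\mathcal Y|^2/\gamma$, so that $\|B_i\|^2\le K'$. Since $A-\gamma\Pi$ is positive semidefinite and $\Pi u=0$,

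$$\|Z\Pi\|^2=\frac{|\mathcal Y|\,\Pi_{xx}}{P_X(x)}\le\frac{|\mathcal Y|A_{xx}}{\gamma P_X(x)}\le K',$$

and therefore $\|\hat B_i\Pi\|^2\le K'$. Multiply the matrices in (10) by $\Pi$ on the right. The argument for (11) then gives

$$\mathbb E\|W\Pi\|^2\le4\tau^2,\qquad\mathbb E\|N\|^2\le\tau^2,\qquad\text{where }\tau^2\triangleq\frac{K'|\mathcal X||\mathcal Y|}{nk}.$$

From $(\Pi+D)^2=\Pi+D$ we get $D=\Pi D+D\Pi+D^2$. As $W$ is symmetric and $\|D\|\le4\|W\|/\gamma$,

$$\langle W,D\rangle\le2\|W\Pi\|\|D\|+\|W\|\|D\|^2\le w\|D\|,\qquad\text{where }w\triangleq2\|W\Pi\|+\frac{4\|W\|^2}{\gamma}.$$

So Step 3 applies with $w$ in place of $\|W\|$. Each entry of $W$ is an average of $k$ independent, centered, uniformly bounded variables, and expanding its fourth power gives $\mathbb E\|W\|^4=O(k^{-2})$. Hence $\sqrt{\mathbb Ew^2}\le4\tau+O(1/k)$, and

$$|\Delta|\le k\,\mathbb E\Big[(4w+2\|N\|)\,\frac{4w}{\gamma}\Big]\le\frac{288k\tau^2}{\gamma}+O(k^{-1/2}).\qquad∎$$

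### C. Proof of Proposition 3.4

Let $\mathcal X=\{\pm1\}^2$ and $\mathcal Y=\{\pm1\}$, with uniform marginals. Put $h_1(x)=x_1$, $h_2(x)=x_2$, and $h_3(x)=x_1x_2$. The vectors $\phi_j\triangleq h_j/2$ and $u$ form an orthonormal basis of $\mathbb R^{\mathcal X}$.

Task $T_j$ has distribution $\frac18\big(1+\frac12yh_j(x)\big)$, and its CDM satisfies $B^{\mathrm T}B=\frac14\phi_j\phi_j^{\mathrm T}$. It has the form required in [1, (1)], with feature $(h_j,h_{j'})$ for any $j'\ne j$ and classifier $(y/2,0)$. Steps 1 and 2 of Appendix A used neither part of Assumption 2.1, so they apply here.

*(a)* Give every device the task $T_3$, with CDM $B$. Then $A=\frac14\phi_3\phi_3^{\mathrm T}$ and $\gamma=0$. Let $\bar E\triangleq\frac1k\sum_iE_i$, so that $\mathbb E\|\bar E\|^2\le8/(nk)$. Since $B\Pi=B$, we have $a=\|BD\|^2$, and

$$2a-2\langle N,D\rangle=2\|BD\|^2-2\langle\bar E,BD\rangle\ge-\tfrac12\|\bar E\|^2 .$$

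Thus (13) gives $\Delta\ge k\,\mathbb E\langle\hat A,\hat\Pi-\Pi\rangle-4/n$.

Both projectors $\Pi_\pm$ onto $\operatorname{span}(\phi_3,\phi_1\pm\phi_2)$ are valid choices of $\Pi$, and by (4) they give the same $\Delta$. The two numbers $\langle\hat A,\Pi_\pm\rangle$ differ by $2\phi_1^{\mathrm T}\hat A\phi_2$, and $\langle\hat A,\hat\Pi\rangle$ is at least the larger one. Averaging over the two choices gives

$$\Delta\ge\mathbb E\Big|\sum_{i=1}^k\xi_i\Big|-\frac4n,\qquad\text{where }\xi_i\triangleq\phi_1^{\mathrm T}\hat B_i^{\mathrm T}\hat B_i\phi_2 .$$

The $\xi_i$ are i.i.d. and bounded, and they are centered by (9). Their variance is positive, since (8) gives $\xi_i=\pm2$ when all $n$ samples of device $i$ coincide. The central limit theorem now gives $\Delta\ge c\sqrt k$ for large $k$.

*(b)* For $j=2,3$, let family $j$ assign $T_1$ to half of the devices and $T_j$ to the others. Then $A=\frac18(\phi_1\phi_1^{\mathrm T}+\phi_j\phi_j^{\mathrm T})$ and $\gamma=1/8$.

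When $n=1$, (8) shows that $\hat A$ does not depend on the labels, so it has the same law in both families. The same holds for $\hat\Pi$, with ties broken by any fixed rule based on $\hat A$. Put $q_l\triangleq\phi_l^{\mathrm T}\hat\Pi\phi_l$. In family $j$ we have $a=(2-q_1-q_j)/8$. Since $q_1\le1$ and $q_1+q_2+q_3\le2$, these two expressions sum to at least $1/8$. Hence $\mathbb Ea\ge1/16$ in one of the families.

For that family, (11) and (13), with $\hat a\ge0$, $\|D\|\le2$, and $\sigma=8/\sqrt k$, give

$$\Delta\ge\frac k8-4k\sigma=\frac k8-32\sqrt k.\qquad∎$$

## References

[1] X. Tong, X. Xu, and S.-L. Huang, "On sample complexity of learning shared representations: The asymptotic regime," in *Allerton Conference on Communication, Control, and Computing*, 2022.

[2] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, "Exploiting shared representations for personalized federated learning," in *International Conference on Machine Learning*, 2021, pp. 2089–2099.

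[3] S.-L. Huang, A. Makur, G. W. Wornell, and L. Zheng, "On universal features for high-dimensional learning and inference," arXiv:1911.09105, 2019.

[4] J. Xu, X. Tong, and S.-L. Huang, "Personalized federated learning with feature alignment and classifier collaboration," arXiv:2306.11867, 2023.

[5] M. Reiß and M. Wahl, "Non-asymptotic upper bounds for the reconstruction error of PCA," *Annals of Statistics*, vol. 48, no. 2, 2020; arXiv:1609.03779.

[6] V. Q. Vu and J. Lei, "Minimax sparse principal subspace estimation in high dimensions," *Annals of Statistics*, vol. 41, no. 6, 2013.

[7] T. Cai, A. Chakraborty, and S. Kpotufe, "The geometry of multitask learning: Sharp rates for shared subspace estimation," arXiv:2610.40713, 2026.

[8] J. Duchi, V. Feldman, L. Hu, and K. Talwar, "Subspace recovery from heterogeneous data with non-isotropic noise," arXiv:2210.13497, 2022.

[9] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proceedings of the National Academy of Sciences*, vol. 35, no. 11, pp. 652–655, 1949.
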